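\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{microtype}
\usepackage{tikz}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Trade-off between Tightness and Accuracy for Convex Extensions of Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Margin rescaling gives a convex extension of a supermodular function that can be evaluated exactly, but may be very loose. The convex closure is the tightest extension, but for decreasing functions it can be evaluated only to within a factor $1-1/e$. We determine the trade-off between these extremes in the value oracle model. Among convex extensions that can be evaluated in polynomial time to within a factor $\rho$, the best worst-case ratio to the convex closure tends, as the base set grows, to $\sup_{r\geq 0}\rho^r/a_r$ for an explicit sequence $a_r$. This limit is finite exactly when $\rho$ is below $0.8856\ldots$, the minimum of the Gamma function. Above that threshold, every convex extension loses a polynomial factor. We also determine the corresponding additive trade-off for increasing loss functions. The optimal extensions combine margin rescaling with randomly rescaled multilinear extensions, and their analysis rests on a Jensen inequality for functions with diminishing returns that refines the classical correlation gap.
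\end{abstract}

\section{Introduction}

Convex extensions of set functions provide loss surrogates in structured prediction \cite{Tsochantaridis2005,YuBlaschko} and relaxations in discrete optimization. Blaschko \cite{Blaschko} compared several such extensions of supermodular functions: margin rescaling $\mathbf{M}_\gamma$, slack rescaling, two operators $\mathbf{J}_1$ and $\mathbf{J}_2$ built from modular bounds \cite{JegelkaBilmes}, and the convex closure $\mathbf{C}$. Of these, only margin rescaling was shown to be computable in polynomial time, which led him to suggest a trade-off between tightness and tractability. An extension that is hard to compute can still be approximated, as is commonly done in structured prediction \cite{FinleyJoachims}. This makes the trade-off a quantitative question: \emph{how tight can a convex extension be if we must be able to evaluate it to a prescribed accuracy?}

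In this work, we answer this question for monotone supermodular functions given by a value oracle on a base set of size $n\to\infty$. Let $W_1,W_2,\dots$ be independent random variables with density $we^{-w}$ on $(0,\infty)$, and set
\begin{equation}\label{eq:ar}
a_r := \EE\min\Big\{1,\frac{1}{W_1\cdots W_r}\Big\},\qquad a_0=1,\quad a_1=1-\frac1e .
\end{equation}
For decreasing functions, such as negated coverage functions, we show that the best ratio to the convex closure that is compatible with evaluation to within a factor $\rho$ is
\begin{equation}\label{eq:alpha}
\alpha(\rho) := \sup_{r\geq 0}\ \rho^r/a_r
\end{equation}
(Theorem~\ref{thm:mult}). For increasing loss functions with values in $[0,1]$, the best uniform distance to the convex closure that is compatible with evaluation to within an additive error $\varepsilon$ is
\begin{equation}\label{eq:Delta}
\Delta(\varepsilon) := \sup_{r\geq 0}\ (1-a_r-r\varepsilon)
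\end{equation}
(Theorem~\ref{thm:add}). The first curve diverges at
\[
\Gamma_* := \min_{t>0}\Gamma(t)=0.8856\ldots,
\]
so this constant is the threshold for the accuracy to which an extension with a bounded ratio can be evaluated. Figure~\ref{fig:summary} shows the three regimes. The lower bounds apply to every convex extension, however it depends on the set function.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[thick,->] (0,0) -- (12.2,0) node[right] {$\rho$};
\draw (0,0.1) -- (0,-0.1) node[below] {$0$};
\draw (2.8,1.2) -- (2.8,-0.1) node[below] {$1-1/e$};
\draw (8.4,1.2) -- (8.4,-0.1) node[below] {$\Gamma_*=0.8856\ldots$};
\draw (11.8,0.1) -- (11.8,-0.1) node[below] {$1$};
\node at (1.4,0.9) {gap $1$};
\node at (1.4,0.4) {attained by $\mathbf{C}$};
\node at (5.6,0.9) {gap $\alpha(\rho)\pm o(1)$};
\node at (5.6,0.4) {$\alpha(\rho)=\Theta\big((\Gamma_*-\rho)^{-1/2}\big)$};
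\node at (10.1,0.65) {gap $n^{\Omega(1)}$};
\end{tikzpicture}
\caption{The smallest gap, or worst-case ratio to the convex closure, of a convex extension that can be evaluated in polynomial time to within a factor $\rho$ (Theorem~\ref{thm:mult}). Margin rescaling has $\rho=1$.}\label{fig:summary}
\end{figure}

Convex extensions of supermodular functions have mostly been studied with the opposite sign, as concave extensions of submodular functions. Calinescu et al.\ \cite{CCPV} showed that the multilinear extension approximates the concave closure to within $1-1/e$, a bound now known as the correlation gap \cite{ADSY}. The oracle lower bounds of \cite{NW,MSV} have the same constant. These results correspond to the term $r=1$ in Equation~\eqref{eq:alpha}. Vondr\'ak \cite[Section~3.7]{VondrakThesis} proved that an extension closely related to $\mathbf{J}_1$ is NP-hard to evaluate, and Iyer and Bilmes \cite{IyerBilmes} gave weaker extensions that are computable by submodular minimization. Tractable concave relaxations with a constant gap are known for subclasses such as sums of matroid rank functions \cite{CCPV,DRY}.

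The closest antecedent of our lower bound is the work of Dughmi and Vondr\'ak \cite{DughmiVondrak} on truthful mechanisms, which amplifies a symmetry gap \cite{VondrakSymmetry} by repeated subdivision. We borrow that idea, together with the product function and its flattening near the diagonal from \cite{MSV,DughmiVondrak}. Their argument uses a range of distributions that does not depend on the function being queried. A general extension has no such range, so we must also hide each subdivision from the next. We do this by truncation, in the manner of \cite{GHIM,SvitkinaFleischer}. Our upper bound averages the multilinear extension along rays, as is done in non-oblivious local search \cite{FilmusWard}. To our knowledge, the inequality behind it (Proposition~\ref{prop:jensen}), the two curves, and the threshold are new. We fix definitions in Section~\ref{sec:prelim}, construct the extensions and prove their optimality in Section~\ref{sec:main}, and discuss what remains open in Section~\ref{sec:discussion}.

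\section{Mathematical Preliminaries}\label{sec:prelim}

Set functions are defined on subsets of $V=\{1,\dots,n\}$ and vanish on $\emptyset$. We write $f(i\mid A)=f(A\cup\{i\})-f(A)$ and $(t)_+=\max\{t,0\}$, and $\one_A$ is the indicator vector of $A$. The words increasing and decreasing are meant in the weak sense. A function $f$ is submodular if $f(i\mid A)$ is decreasing in $A\subseteq V\setminus\{i\}$, and $g$ is supermodular if $-g$ is submodular.

\begin{definition}[Extension and closure]
An extension is an operator that assigns to each set function $f$ in some class a continuous function on $[0,1]^n$ with value $f(A)$ at every $\one_A$. It is convex or concave if all these functions are. The concave closure $f^+(x)$ is the maximum of $\EE f(R)$ over random sets $R$ with $\EE\one_R=x$. The convex closure is $\mathbf{C}g=-(-g)^+$.
\end{definition}
The concave closure is the smallest concave extension. One extension \emph{dominates} another if it is everywhere at least as close to the closure.

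Let $\mathcal{F}$ be the class of increasing submodular functions with $f(V)=1$. Up to scaling, every non-zero monotone supermodular function $g$ comes from some $f\in\mathcal{F}$, and convex extensions $\mathbf{B}$ correspond to concave extensions $\mathbf{E}$:
\begin{align}
g\text{ decreasing:}\quad & g(A)=-f(A), & \mathbf{B}g(x)&=-\mathbf{E}f(x); \label{eq:dec}\\
g\text{ increasing:}\quad & g(A)=1-f(V\setminus A), & \mathbf{B}g(x)&=1-\mathbf{E}f(\one_V-x). \label{eq:inc}
\end{align}
Both correspondences take $\mathbf{C}g$ to $f^+$ and preserve distances between extensions. We therefore work with concave extensions on $\mathcal{F}$, where all quantities are non-negative.

\begin{definition}[Tightness]
The \emph{gap} of a concave extension $\mathbf{E}$ is the least $\alpha$ such that $\mathbf{E}f\leq\alpha f^+$ for all $f\in\mathcal{F}$. Its \emph{distance} is the least $\Delta$ such that $\mathbf{E}f\leq f^++\Delta$ for all $f\in\mathcal{F}$.
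\end{definition}

\begin{definition}[Accuracy]\label{def:evaluator}
Let $\omega(t)=\rho t-\varepsilon$ with $0<\rho\leq1$ and $\varepsilon\geq0$. An \emph{$\omega$-evaluator} for $\mathbf{E}$ is a randomized algorithm that, given $x\in[0,1]^n$ and a value oracle for $f\in\mathcal{F}$, returns with probability at least $2/3$ a number $Y$ with
\[
\omega(\mathbf{E}f(x))\leq Y\leq \mathbf{E}f(x).
\]
It has \emph{accuracy} $\rho$ if $\omega(t)=\rho t$, and \emph{error} $\varepsilon$ if $\omega(t)=t-\varepsilon$.
\end{definition}
We write $\omega^r$ and $\omega^{-r}$ for the $r$th iterates of $\omega$ and of its inverse. In running times, oracle queries, arithmetic operations, and draws of uniform or exponential random variables have unit cost. The lower bounds count queries only.

\begin{proposition}[Margin rescaling \cite{Blaschko}]\label{prop:margin}
For supermodular $g$, let $\bar g(A)=g(A)-\sum_{i\in A}g(\{i\})$ and $\gamma^{-1}=\max_i\bar g(i\mid V\setminus\{i\})$. Then
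\[
\mathbf{M}_\gamma g(x)=\sum_{i\in V}x_i\,g(\{i\})+\max_{A\subseteq V}\Big(\bar g(A)-\gamma^{-1}\sum_{i\in A}(1-x_i)\Big)
\]
is a convex extension, and is computable exactly in polynomial time.
\end{proposition}
We denote by $\widehat{\mathbf{M}}$ the concave extension that corresponds to $\mathbf{M}_\gamma$. Either of Equations~\eqref{eq:dec} and~\eqref{eq:inc} may be used.

\subsection{Diminishing returns}

\begin{definition}[The class $\mathcal{D}_d$]
$\mathcal{D}_d$ is the class of continuous increasing functions $\Psi:\RR_+^d\to\RR$ with $\Psi(0)=0$ such that $\Psi(u+v)-\Psi(u)$ is decreasing in $u$ for every $v\in\RR_+^d$.
\end{definition}
By telescoping, it suffices to check the last condition when $v$ is a multiple of a unit vector $e_i$. A function in $\mathcal{D}_d$ is midpoint concave, and hence concave, along every non-negative direction. In particular,
\begin{equation}\label{eq:ray}
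\Psi(tu)\geq\min\{1,t\}\,\Psi(u)\qquad\text{for all } t\geq0 .
\end{equation}
The class is closed under truncation at $K\geq0$, since the increments of $\min\{\Psi,K\}$ are $\min\{\Psi(u+v)-\Psi(u),(K-\Psi(u))_+\}$. The same holds for increasing submodular set functions.

\begin{definition}[Multilinear extension \cite{CCPV}]
For $f\in\mathcal{F}$ and $z\in\RR_+^n$, let $F(z)=\EE f(R_z)$, where $R_z$ contains each $i$ independently with probability $\min\{z_i,1\}$.
\end{definition}
We have $0\leq F\leq1$, and $F\leq f^+$ on the unit cube. Moreover $F\in\mathcal{D}_n$, because
\[
F(z+te_i)-F(z)=\big(\min\{z_i+t,1\}-\min\{z_i,1\}\big)\,\EE f(i\mid R_z\setminus\{i\})
\]
is a product of two non-negative factors that are decreasing in $z$.

\subsection{The two curves}

Throughout, $W$ has density $we^{-w}$, and $P_r=W_1\cdots W_r$ is a product of $r$ independent copies, with $P_0=1$. For an integer $k\geq2$, let $W^{(k)}$ have density $\frac{k-1}{k}\,w(1-w/k)^{k-2}$ on $(0,k)$. Thus $W^{(k)}/k$ has the $\operatorname{Beta}(2,k-1)$ distribution, and $W^{(k)}\to W$ in distribution.

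\begin{lemma}\label{lem:kernel}
We have $\EE[1/W^{(k)}]=1$. For all $t\geq0$, $\EE\min\{1,t/W\}=1-e^{-t}$ and
\[
\EE\min\{1,t/W^{(k)}\}=1-(1-t/k)_+^k\leq(1+1/k)(1-e^{-t}).
\]
\end{lemma}
\begin{proof}
The two expectations vanish at $t=0$. Their derivatives in $t$ are $\EE[1/W;\,W>t]=e^{-t}$ and $\EE[1/W^{(k)};\,W^{(k)}>t]=(1-t/k)_+^{k-1}$, which gives all three identities. Next, $e^t(1-t/k)_+^k\geq1-t^2/k$. This is trivial for $t>k$, and for $t\leq k$ the left side is at least $(1-t^2/k^2)^k\geq1-t^2/k$. The stated inequality follows because $t^2e^{-t}\leq1-e^{-t}$.
\qed\end{proof}

\begin{lemma}\label{lem:ar}
$(1-1/e)^r\leq a_r\leq\Gamma_*^r$, and $a_r=\Theta\big(\Gamma_*^r/\sqrt{r+1}\big)$.
\end{lemma}
\begin{proof}
The lower bound follows from $\min\{1,st\}\geq\min\{1,s\}\min\{1,t\}$. The Gamma function attains its minimum at $2-\theta$, where $\theta=0.538\ldots$ As $\EE W^{-s}=\Gamma(2-s)$ for $\operatorname{Re}s<2$, the upper bound follows from $\min\{1,t\}\leq t^\theta$.

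By Mellin inversion, $\min\{1,t\}=\frac{1}{2\pi}\int_\RR\frac{t^s}{s(1-s)}\,d\tau$ with $s=\theta+\mathrm{i}\tau$, and the integral converges absolutely. Hence
\[
\frac{a_r}{\Gamma_*^r}=\frac1{2\pi}\int_\RR\frac{\chi(\tau)^r}{(\theta+\mathrm{i}\tau)(1-\theta-\mathrm{i}\tau)}\,d\tau,\qquad \chi(\tau)=\frac{\Gamma(2-\theta-\mathrm{i}\tau)}{\Gamma(2-\theta)} .
\]
Here $\chi$ is the characteristic function of minus the logarithm of a Gamma variable of shape $2-\theta$. That variable has a density and a finite variance $v>0$, and its mean is zero because $\Gamma'(2-\theta)=0$. Thus $|\chi(\tau)|\leq e^{-v\tau^2/4}$ near zero, and $|\chi|$ is bounded away from $1$ elsewhere. Substituting $\tau=y/\sqrt r$ and using dominated convergence near zero, we find that $\sqrt r\,a_r/\Gamma_*^r\to(\theta(1-\theta)\sqrt{2\pi v})^{-1}$.
\qed\end{proof}

\begin{corollary}\label{cor:curves}
The function $\alpha$ equals $1$ for $\rho\leq1-1/e$, is finite and continuous on $(0,\Gamma_*)$, and is infinite for $\rho\geq\Gamma_*$. As $\rho\uparrow\Gamma_*$, $\alpha(\rho)=\Theta((\Gamma_*-\rho)^{-1/2})$. The function $\Delta$ is continuous for $\varepsilon>0$ and vanishes for $\varepsilon\geq1/e$, and $\Delta(0)=1$.
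\end{corollary}
\begin{proof}
By Lemma~\ref{lem:ar}, $\rho^r/a_r=\Theta(\sqrt{r+1}\,(\rho/\Gamma_*)^r)$, $a_r\geq(1-1/e)^r\geq1-r/e$, and $a_r\to0$. For $\rho<\Gamma_*$ and $\varepsilon>0$, each supremum is locally a maximum of finitely many continuous functions.
\qed\end{proof}

\section{Tightness and accuracy}\label{sec:main}

Both curves come from a single criterion. We show in this section that, up to terms that vanish as $n\to\infty$, an extension with $\mathbf{E}f\leq\alpha f^++\Delta$ and an efficient $\omega$-evaluator exists precisely when
\begin{equation}\label{eq:criterion}
\omega^r(1)\leq\alpha a_r+\Delta\qquad\text{for all } r\geq0 .
\end{equation}
We do so in the multiplicative case $\varepsilon=\Delta=0$, which gives Equation~\eqref{eq:alpha}, and in the additive case $\rho=\alpha=1$, which gives Equation~\eqref{eq:Delta}.

\subsection{Random rescaling}

Functions with diminishing returns need not be concave. They do satisfy Jensen's inequality once the argument is divided by an independent copy of $W$.

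\begin{proposition}[Rescaled Jensen inequality]\label{prop:jensen}
Let $\Psi\in\mathcal{D}_d$, and let $Z$ be a bounded random vector in $\RR_+^d$ that is independent of $W$. Then
\[
\EE\,\Psi(Z/W)\leq\Psi(\EE Z).
\]
\end{proposition}
\begin{proof}
By truncation and monotone convergence, we may assume that $\Psi$ is bounded. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, let $S_j=Z_1+\dots+Z_j$, and put $c_j(t)=\EE\Psi(tS_j)$. Each $c_j$ is bounded and concave, and so locally absolutely continuous on $(0,\infty)$. For $t,\delta>0$,
\begin{align*}
\Psi((1+\delta)tS_j)-\Psi(tS_j)&\leq\sum_{l=1}^j\big(\Psi(tS_j+\delta tZ_l)-\Psi(tS_j)\big)\\
&\leq\delta\sum_{l=1}^j\big(\Psi(tS_j)-\Psi(tS_j-tZ_l)\big).
\end{align*}
The first inequality uses diminishing returns, and the second uses concavity in the direction $Z_l$. Each $S_j-Z_l$ is distributed as $S_{j-1}$. Taking expectations and letting $\delta\to0$, we obtain $tc_j'(t)\leq j(c_j(t)-c_{j-1}(t))$ for $j\geq2$ and almost all $t$. Equivalently, $(t^{-j}c_j(t))'\leq-jt^{-j-1}c_{j-1}(t)$. Integration from $t$ to $\infty$ gives
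\[
c_j(t)\geq\int_t^\infty jt^js^{-j-1}c_{j-1}(s)\,ds=\EE\,c_{j-1}(t/B_j),
\]
where $B_j$ has density $jb^{j-1}$ on $(0,1)$. Take the $B_j$ independent. The product $B_2\cdots B_k$ has $s$th moment $\prod_{j=2}^k\frac{j}{j+s}$, so it has the $\operatorname{Beta}(2,k-1)$ distribution. Iterating from $j=k$ and $t=1/k$ therefore gives
\[
\EE\,\Psi(S_k/k)\geq\EE\,\Psi(Z/W^{(k)}).
\]
As $k\to\infty$, the left side tends to $\Psi(\EE Z)$ by the law of large numbers, and the right side tends to $\EE\Psi(Z/W)$.
\qed\end{proof}

\begin{remark}
Taking $\Psi=F$ and $Z=\one_R$, and applying Equation~\eqref{eq:ray}, recovers the correlation gap $F\geq(1-1/e)f^+$. If instead $\Psi$ is homogeneous of degree $s\in(0,1]$, the proposition reads $\Gamma(2-s)\,\EE\Psi(Z)\leq\Psi(\EE Z)$. The worst degree gives the constant $\Gamma_*$.
\end{remark}

For $f\in\mathcal{F}$ and $r\geq0$, let $F_r(z)=\EE F(z/P_r)$. Then $F_r\in\mathcal{D}_n$ and $F_{r+1}(z)=\EE F_r(z/W)$. Equation~\eqref{eq:ray} and Proposition~\ref{prop:jensen} give
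\begin{equation}\label{eq:Fr}
F_r\geq a_rF,\qquad \EE F_{r+1}(Z)\leq F_r(\EE Z).
\end{equation}

\begin{definition}[Random rescaling]\label{def:rescaling}
Given $\omega$ as in Definition~\ref{def:evaluator}, $\alpha\geq1$ and $\Delta\geq0$, define on the unit cube
\[
U(x)=\inf_{r\geq0}\omega^{-r}\big(\alpha F_r(x)+\Delta\big),\qquad H(x)=\sup_{\EE Z=x}\EE\,U(Z),
\]
where $Z$ ranges over finitely supported random vectors in the cube. Thus $H$ is the concave envelope of $U$. We set $\mathbf{R}f=\min\{H,\widehat{\mathbf{M}}f\}$.
\end{definition}
We will not compute $H$. The next proposition shows that $U$ is a good enough estimate of it.

\begin{proposition}\label{prop:sandwich}
If Equation~\eqref{eq:criterion} holds, then
\[
F\leq U\leq H\leq\alpha f^++\Delta\qquad\text{and}\qquad\omega(H)\leq U .
\]
\end{proposition}
\begin{proof}
The inequality $\omega^r(t)\leq\alpha a_rt+\Delta$ is affine in $t$. It holds at $t=1$ by assumption and at $t=0$ because $\omega^r(0)\leq0$, so it holds at $t=F(x)$. With Equation~\eqref{eq:Fr}, this gives $\omega^r(F)\leq\alpha F_r+\Delta$ for every $r$, that is, $F\leq U$. The term $r=0$ gives $U\leq\alpha F+\Delta\leq\alpha f^++\Delta$. The last function is concave, so it also bounds $H$.

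Now let $\EE Z=x$ and $r\geq0$. As $\omega$ is affine and increasing, the term $r+1$ in the definition of $U$ and Equation~\eqref{eq:Fr} give
\[
\omega\big(\EE\,U(Z)\big)\leq\omega^{-r}\big(\alpha\,\EE F_{r+1}(Z)+\Delta\big)\leq\omega^{-r}\big(\alpha F_r(x)+\Delta\big).
\]
Take the infimum over $r$ and the supremum over $Z$.
\qed\end{proof}

\begin{lemma}\label{lem:sampling}
For fixed $r$, $F_r(x)$ can be estimated to relative error $1/n$ in polynomial time, with failure probability below any given constant.
\end{lemma}
\begin{proof}
The random variable
\[
X(z)=\sum_{i\in V}\min\{z_i,1\}\,f\big(i\mid R_z\cap\{1,\dots,i-1\}\big)
\]
has mean $F(z)$, by telescoping. Since $x_if(\{i\})\leq F(x)$ for each $i$, we have $0\leq X(x/t)\leq nF(x)/t$. Let $P_r'$ be a product of $r$ independent standard exponential variables. The law of $P_r$ has density $t\mapsto t$ with respect to the law of $P_r'$, so
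\[
F_r(x)=\EE\big[X(x/P_r);\,P_r\geq1\big]+\EE\big[P_r'\,X(x/P_r');\,P_r'<1\big].
\]
Both integrands lie between $0$ and $nF(x)\leq nF_r(x)/a_r$. By Hoeffding's inequality \cite{Hoeffding}, $O(n^4)$ samples suffice.
\qed\end{proof}

\begin{proposition}\label{prop:upper}
For fixed $\rho<\Gamma_*$, there is a concave extension with gap at most $\alpha(\rho)+o(1)$ and a polynomial time evaluator of accuracy $\rho$. For fixed $\varepsilon>0$, there is a concave extension with distance at most $\Delta(\varepsilon)+o(1)$ and a polynomial time evaluator of error $\varepsilon$. Both dominate margin rescaling.
\end{proposition}
\begin{proof}
We may assume that $n$ is large. For the first claim, put $\rho'=\rho\frac{n+1}{n-1}$ and apply Definition~\ref{def:rescaling} with $\omega(t)=\rho't$, $\alpha=\alpha(\rho')$ and $\Delta=0$. For the second, put $\varepsilon'=\varepsilon-2/n$ and use $\omega(t)=t-\varepsilon'$, $\alpha=1$ and $\Delta=\Delta(\varepsilon')$. Equation~\eqref{eq:criterion} holds in both cases.

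The $r$th term in the definition of $U$ is at least the term $r=0$ whenever $a_r\geq(\rho')^r$ in the first case, and whenever $r\varepsilon'\geq1$ in the second. By Lemma~\ref{lem:ar}, $U$ is therefore a minimum of a number of terms that is bounded independently of $n$. In particular $U$ is continuous, and so is its concave envelope over a polytope \cite[Theorem~10.2 and Corollary~17.2.1]{Rockafellar}. At a vertex, $H(\one_A)\geq F(\one_A)=f(A)=\widehat{\mathbf{M}}f(\one_A)$. Hence $\mathbf{R}$ is a concave extension that dominates $\widehat{\mathbf{M}}$. Its gap or distance is as claimed, by Proposition~\ref{prop:sandwich} and the continuity in Corollary~\ref{cor:curves}.

Estimate each relevant $F_r(x)$ by Lemma~\ref{lem:sampling}, and let $\tilde U$ be the resulting estimate of $U(x)$. Put $Y_0=\tilde U/(1+1/n)$ in the first case and $Y_0=\tilde U-1/n$ in the second. By Proposition~\ref{prop:sandwich}, with probability at least $2/3$ we have $\rho H(x)\leq Y_0\leq H(x)$, respectively $H(x)-\varepsilon\leq Y_0\leq H(x)$. Since $\widehat{\mathbf{M}}f\geq0$, the number $\min\{Y_0,\widehat{\mathbf{M}}f(x)\}$ satisfies the same bounds with $\mathbf{R}f$ in place of $H$. It is computable by Proposition~\ref{prop:margin}.
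\qed\end{proof}

\subsection{Hidden subdivisions}

To show that Equation~\eqref{eq:criterion} is necessary, we connect a vertex of the cube to a fractional point in $r$ steps. In each step the value of the closure falls by a prescribed amount, while the value returned by the evaluator can fall only by one application of $\omega$. We first need two operations that preserve diminishing returns.

\begin{lemma}[Delay]\label{lem:delay}
Let $\Psi\in\mathcal{D}_k$ satisfy $\Psi(u+te_i)-\Psi(u)\leq t$ for all $u$, $i$ and $t\geq0$. For $s\geq0$, the following function is in $\mathcal{D}_k$:
\[
D_s\Psi(u):=\sum_{i=1}^k\min\{u_i,s\}+\Psi\big((u_1-s)_+,\dots,(u_k-s)_+\big).
\]
\end{lemma}
\begin{proof}
The function is Lipschitz. Its right derivative in coordinate $i$ is $1$ if $u_i<s$. Otherwise it is the right derivative of $\Psi$ at the shifted point, which lies in $[0,1]$. This derivative is therefore non-negative and decreasing in $u$.
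\qed\end{proof}

\begin{definition}[Levelling]
Let $w>0$, and let $\kappa$ be the projection of $\RR$ onto $[-w,w]$. For $u\in\RR_+^k$, let $\lambda(u)$ be the smallest root of $\sum_i\kappa(\lambda-u_i)=0$, and define
\[
\pi_w(u)_i=u_i+\kappa(\lambda(u)-u_i)=\operatorname{median}\{u_i-w,\ \lambda(u),\ u_i+w\}.
\]
\end{definition}
This map moves each coordinate by at most $w$ towards a common level, and preserves the sum of the coordinates. The root lies between $\min_iu_i$ and $\max_iu_i$, so $\pi_w(u)\in\RR_+^k$. Every other root gives the same vector, since each summand is increasing in $\lambda$. The function $\lambda(u)$ is increasing and commutes with adding a constant to all coordinates, so it is Lipschitz. Hence $\pi_w$ is increasing and Lipschitz.

\begin{lemma}\label{lem:level}
If $G\in\mathcal{D}_k$ is symmetric in its arguments, then $G\circ\pi_w\in\mathcal{D}_k$.
\end{lemma}
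\begin{proof}
Suppose first that $G$ is continuously differentiable. Let $u$ move in the direction $e_l$ at unit speed, and write $p=\pi_w(u)$. We claim that every coordinate $p_i$ with $p_i\neq p_l$ is locally constant. If $|u_l-\lambda|>w$, the same $\lambda$ remains a root under small changes of $u_l$, so only $p_l$ moves. Otherwise $p_l=\lambda$. Then $p_i\neq p_l$ implies $|u_i-\lambda|>w$, and $p_i$ is locally constant by the continuity of $\lambda$.

By symmetry, $\partial_iG(p)=\partial_lG(p)$ whenever $p_i=p_l$. The velocities of the coordinates of $p$ sum to $1$ almost everywhere, so the chain rule gives
\[
G(\pi_w(u+te_l))-G(\pi_w(u))=\int_0^t\partial_lG\big(\pi_w(u+se_l)\big)\,ds .
\]
This is non-negative and decreasing in $u$, because $\pi_w$ is increasing and $\partial_lG$ is non-negative and decreasing. For general $G$, apply this argument to $\EE[G(u+\delta\xi)-G(\delta\xi)]$, where the coordinates of $\xi$ are independent with a common smooth density supported in $[0,1]$, and let $\delta\to0$.
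\qed\end{proof}

For the rest of this subsection, $n$ exceeds a suitable absolute constant, and $k\geq2$ and $r\geq1$ are integers with $k^r\leq n^{1/50}$. Set
\[
m=\lfloor n^{2/5}\rfloor,\qquad N=mk^r\leq n^{0.42},\qquad s_j=3n^{1/4}(2k/3)^j,\qquad w_j=s_{j-1}/3 .
\]
For $j\geq1$ we then have $3w_j=s_{j-1}$, $2kw_j=s_j$ and $w_j\geq n^{1/4}$. Let $Q_j$ be a product of $j$ independent copies of $W^{(k)}$, and define
\[
\varphi_j(t)=m\,\EE\min\Big\{1,\frac{t}{mQ_j}\Big\},\qquad
\Psi_j(u)=m\,\EE\Big[1-\prod_{i=1}^k\Big(1-\frac{u_i}{mQ_{j-1}}\Big)_+\Big].
\]
The integrands have diminishing returns, so $\varphi_j\in\mathcal{D}_1$ and $\Psi_j\in\mathcal{D}_k$. As $\EE[1/Q_j]=1$, both satisfy the hypothesis of Lemma~\ref{lem:delay}. The function $\Psi_j$ is symmetric, and Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:axisdiag}
\Psi_j(t,0,\dots,0)=\varphi_{j-1}(t),\qquad\Psi_j(t/k,\dots,t/k)=\varphi_j(t).
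\end{equation}

\begin{definition}[Templates and bridges]
For $0\leq j\leq r$, a set $A\subseteq V$ has \emph{level} $j$ if $|A|=mk^j$. We associate with it the point $x_A=k^{-j}\one_A$ and the \emph{template}
\[
f_A(S)=\frac1m\min\big\{m,\ |S\setminus A|+D_{s_j}\varphi_j(|S\cap A|)\big\}.
\]
If $j\geq1$ and $A$ is partitioned into sets $A_1,\dots,A_k$ of level $j-1$, the \emph{bridge} of this partition is
\[
b(S)=\frac1m\min\big\{m,\ |S\setminus A|+(D_{2w_j}\Psi_j)(\pi_{w_j}(u))\big\},\qquad u_i=|S\cap A_i| .
\]
\end{definition}
By Lemmas~\ref{lem:delay} and~\ref{lem:level}, and since $n\geq2N$, templates and bridges belong to $\mathcal{F}$. Note also that $x_A=\frac1k\sum_ix_{A_i}$. The next lemma says that the bridge looks like $f_A$ to an algorithm that knows only $A$, and like $f_{A_i}$ to an algorithm that knows only $A_i$.

\begin{lemma}\label{lem:hidden}
Let $(A_1,\dots,A_k)$ be a uniformly random tuple of disjoint sets of level $j-1$, with union $A$ and bridge $b$. Let $\eta_0=2k\exp(-n^{0.08})$. For every $S\subseteq V$ and every $i$,
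\[
\Pr[\,b(S)\neq f_A(S)\mid A\,]\leq\eta_0,\qquad\Pr[\,b(S)\neq f_{A_i}(S)\mid A_i\,]\leq\eta_0 .
\]
If $j=1$, then $b(A_i)=1$ always.
\end{lemma}
\begin{proof}
Write $w=w_j$, $p=\pi_w(u)$ and $\bar u=|S\cap A|/k$. If $|u_i-\bar u|\leq w$ for all $i$, then $p=(\bar u,\dots,\bar u)$. In that case Equation~\eqref{eq:axisdiag} gives $D_{2w}\Psi_j(p)=D_{2kw}\varphi_j(k\bar u)$, so $b(S)=f_A(S)$. Given $A$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that the condition fails with probability at most $2k\exp(-2w^2/N)\leq\eta_0$.

For the second bound we may take $i=1$. Suppose that $u_l\leq w$ for all $l\geq2$. Then $\sum_l\kappa(2w-u_l)\geq(k-2)w\geq0$, so $\lambda(u)\leq2w$. It follows that $p_1\leq2w$ if $u_1\leq3w$, and $p_1=u_1-w$ otherwise. In both cases $(p_1-2w)_+=z$, where $z=(u_1-3w)_+$. Also $p_l\leq u_l+w\leq2w$ for $l\geq2$. Since levelling preserves the sum,
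\[
D_{2w}\Psi_j(p)=\sum_{l=1}^ku_l-z+\varphi_{j-1}(z)=\sum_{l=2}^ku_l+D_{3w}\varphi_{j-1}(u_1).
\]
Hence $b(S)=f_{A_1}(S)$. For $j=1$ and $S=A_1$ this value is $1$, because $\varphi_0(t)=\min\{t,m\}$.

If $|S|\geq2N$, then $|S\setminus A|\geq m$, and $b(S)=f_{A_1}(S)=1$ for every tuple. If $|S|<2N$, disagreement requires $S$ to contain at least $h=\lceil n^{1/4}\rceil$ elements of $A\setminus A_1$. Given $A_1$, this is a uniformly random subset of $V\setminus A_1$ of a fixed size at most $N$. By a union bound over the $h$-subsets of $S$, the probability is at most $(2N^2/(n-N))^h\leq e^{-h}\leq\eta_0$.
\qed\end{proof}

\begin{proposition}\label{prop:lower}
Let $\mathbf{E}$ be a concave extension with an $\omega$-evaluator that makes at most $\exp(n^{1/20})$ queries. Then there are $f\in\mathcal{F}$ and $x\in[0,1]^n$ with
\[
\mathbf{E}f(x)\geq\omega^r(1)\qquad\text{and}\qquad f^+(x)\leq(1+1/k)^ra_r+n^{-1/8}.
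\]
\end{proposition}
\begin{proof}
Call a set $A$ of level $j\geq1$ \emph{good} if the evaluator, on input $(f_A,x_A)$, returns at least $\omega^j(1)$ with probability at least $1/2$. Call all sets of level $0$ good. Let $q_j$ be the fraction of sets of level $j$ that are not good, and put $\eta=\eta_0\exp(n^{1/20})$. We claim that
\begin{equation}\label{eq:recursion}
q_j\leq kq_{j-1}+10(k+1)\eta .
\end{equation}

Draw $(A_1,\dots,A_k)$, $A$ and $b$ as in Lemma~\ref{lem:hidden}. For each of the $k+1$ sets $C\in\{A,A_1,\dots,A_k\}$, compare the runs on $(f_C,x_C)$ and $(b,x_C)$ with the same random choices. Given $C$ and these choices, the queries of the first run are fixed. By Lemma~\ref{lem:hidden}, the two runs differ with probability at most $\eta$. Each $A_i$ is uniformly distributed among the sets of level $j-1$. By Markov's inequality, all but a fraction $kq_{j-1}+10(k+1)\eta$ of the tuples therefore have two properties: every $A_i$ is good, and each of the $k+1$ pairs of runs differs with probability at most $1/10$ over the choices of the evaluator. As $A$ is uniformly distributed, it suffices to show that $A$ is good for every such tuple.

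We first check that $\mathbf{E}b(x_{A_i})\geq\omega^{j-1}(1)$ for each $i$. If $j=1$, then $x_{A_i}$ is a vertex and $\mathbf{E}b(x_{A_i})=b(A_i)=1$. If $j>1$, the output on $(b,x_{A_i})$ is at least $\omega^{j-1}(1)$ with probability at least $2/5$, and at most $\mathbf{E}b(x_{A_i})$ with probability at least $2/3$. These events must intersect, which gives the inequality. By concavity,
\[
\mathbf{E}b(x_A)\geq\frac1k\sum_{i=1}^k\mathbf{E}b(x_{A_i})\geq\omega^{j-1}(1).
\]
The output on $(b,x_A)$ is thus at least $\omega^j(1)$ with probability at least $2/3$. On $(f_A,x_A)$ the same holds with probability at least $2/3-1/10>1/2$. This proves Equation~\eqref{eq:recursion}.

It follows that $q_r\leq10(k+1)k^r\eta<1$, so some set $A$ of level $r$ is good. Take $f=f_A$ and $x=x_A$. As $1/2+2/3>1$, we have $\mathbf{E}f(x)\geq\omega^r(1)$. A random set $R$ with $\EE\one_R=x$ lies in $A$ and has expected size $m$, and $mf(R)\leq s_r+\varphi_r(|R|)$. Since $\varphi_r$ is concave,
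\[
f^+(x)\leq\frac{s_r}{m}+\EE\min\{1,1/Q_r\}.
\]
The first term is at most $3n^{0.27}/m\leq n^{-1/8}$. In the second, replace the factors of $Q_r$ by copies of $W$, one at a time. Lemma~\ref{lem:kernel} then bounds it by $(1+1/k)^ra_r$.
\qed\end{proof}

\subsection{The trade-off}

\begin{theorem}[Multiplicative trade-off]\label{thm:mult}
Fix $\rho\in(0,1]$. Every concave extension on $\mathcal{F}$ that has an evaluator of accuracy $\rho$ making at most $\exp(n^{1/20})$ queries has gap at least
\[
\begin{cases}
\alpha(\rho)-o(1) & \text{if }\rho<\Gamma_*,\\
\Omega\big(\sqrt{\log n/\log\log n}\big) & \text{if }\rho=\Gamma_*,\\
n^{\Omega(1)} & \text{if }\rho>\Gamma_*.
\end{cases}
\]
For $\rho<\Gamma_*$, gap $\alpha(\rho)+o(1)$ is attained by an extension that dominates margin rescaling and has a polynomial time evaluator of accuracy $\rho$.
\end{theorem}
\begin{proof}
The last claim is Proposition~\ref{prop:upper}. The gap is always at least $1$. By Proposition~\ref{prop:lower}, it is at least
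\begin{equation}\label{eq:gapbound}
\frac{\rho^r}{(1+1/k)^ra_r+n^{-1/8}}
\end{equation}
whenever $k\geq2$, $r\geq1$ and $k^r\leq n^{1/50}$. For fixed $r$ and $k=\lfloor n^{1/(50r)}\rfloor$, this tends to $\rho^r/a_r$, which proves the first case.

If $\rho=\Gamma_*$, take $k=r=\lfloor\log n/(50\log\log n)\rfloor$. Then $(1+1/k)^r\leq e$ and $a_r=n^{-o(1)}$, so Lemma~\ref{lem:ar} shows that \eqref{eq:gapbound} is $\Omega(\sqrt r)$.

If $\rho>\Gamma_*$, fix $k$ with $\beta:=(1+1/k)\Gamma_*<\rho$, and take $r=\lfloor\log n/(50\log k)\rfloor$. We have $(1+1/k)^ra_r\leq\beta^r$ and $n^{-1/8}\leq k^{-r}\leq\beta^r$. So \eqref{eq:gapbound} is at least $\frac12(\rho/\beta)^r=n^{\Omega(1)}$.
\qed\end{proof}

We state the additive result directly for loss functions.

\begin{theorem}[Additive trade-off]\label{thm:add}
Fix $\varepsilon\geq0$, and consider increasing supermodular functions $g$ with $g(V)=1$. If a convex extension $\mathbf{B}$ can be evaluated with error $\varepsilon$ using at most $\exp(n^{1/20})$ queries, then
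\[
\sup_{g,x}\big(\mathbf{C}g(x)-\mathbf{B}g(x)\big)\geq\Delta(\varepsilon)-o(1).
\]
For $\varepsilon>0$, the value $\Delta(\varepsilon)+o(1)$ is attained by a convex extension that dominates $\mathbf{M}_\gamma$ and can be evaluated with error $\varepsilon$ in polynomial time.
\end{theorem}
\begin{proof}
Under Equation~\eqref{eq:inc}, the supremum is the distance of the corresponding concave extension. The upper bound is Proposition~\ref{prop:upper}. For fixed $r\geq1$ and $k=\lfloor n^{1/(50r)}\rfloor$, Proposition~\ref{prop:lower} gives distance at least $1-r\varepsilon-a_r-o(1)$. The term $r=0$ in Equation~\eqref{eq:Delta} is zero.
\qed\end{proof}

\begin{corollary}
For large $n$, no convex extension that dominates $\mathbf{J}_1$ on decreasing functions, or $\mathbf{J}_2$ on increasing functions, has an evaluator of accuracy $\Gamma_*$ that makes at most $\exp(n^{1/20})$ queries. Accuracy is measured through Equation~\eqref{eq:dec} and Equation~\eqref{eq:inc}, respectively.
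\end{corollary}
\begin{proof}
Under these correspondences, both operators of \cite{Blaschko} become
\[
\min_{A\subseteq V}\Big(f(A)+\sum_{i\notin A}x_if(i\mid A)-\sum_{i\in A}(1-x_i)f(i\mid V\setminus\{i\})\Big).
\]
Dropping the last sum gives a larger function $f^*$, and $f^*\leq\frac{e}{e-1}F$ by \cite{CCPV}. An extension that dominates this one thus has gap at most $e/(e-1)$, whereas Theorem~\ref{thm:mult} requires an unbounded gap.
\qed\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

We have determined the limiting trade-off between the tightness of a convex extension of monotone supermodular functions and the accuracy to which it can be evaluated. The multiplicative and additive versions are both governed by the sequence $a_r$, in which $a_1$ is the correlation gap and the exponential rate of decay is the minimum of the Gamma function. The bounds match because the same variable $W^{(k)}$ arises on both sides. It measures what can be lost by averaging $k$ points in Proposition~\ref{prop:jensen}, and what is lost by hiding a partition into $k$ parts in Equation~\eqref{eq:axisdiag}.

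These results show what can be gained by moving from margin rescaling to the tighter surrogates proposed in \cite{Blaschko}. Giving up a constant factor in tightness raises the achievable accuracy from $0.632\ldots$ to any value below $0.8856\ldots$, and no further. This does not improve the ratio $1-1/e$ for submodular maximization, since $\rho/\alpha(\rho)\leq a_1$ for every $\rho$.

Several questions remain. At and above the threshold we have proved lower bounds on the growth of the gap, but we have not determined its rate. Our algorithms evaluate the extension at a given point, and we have not shown that it can be optimized over a polytope to the same accuracy. Finally, the lower bounds concern oracle access, and other curves may apply to loss functions with an explicit structure.

\begin{thebibliography}{99}

\bibitem{ADSY}
S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye.
Price of correlations in stochastic optimization.
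\emph{Operations Research}, 60(1):150--162, 2012.

\bibitem{Blaschko}
M.~B. Blaschko.
Slack and margin rescaling as convex extensions of supermodular functions.
arXiv:1606.05918, 2016.

\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint.
In \emph{IPCO}, 2007.

\bibitem{DRY}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions.
In \emph{STOC}, 2011.

\bibitem{DughmiVondrak}
S.~Dughmi and J.~Vondr\'ak.
Limitations of randomized mechanisms for combinatorial auctions.
In \emph{FOCS}, 2011. arXiv:1109.1055.

\bibitem{FilmusWard}
Y.~Filmus and J.~Ward.
Monotone submodular maximization over a matroid via non-oblivious local search.
\emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem{FinleyJoachims}
T.~Finley and T.~Joachims.
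Training structural SVMs when exact inference is intractable.
In \emph{ICML}, 2008.

\bibitem{GHIM}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere.
In \emph{SODA}, 2009.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{IyerBilmes}
R.~Iyer and J.~Bilmes.
Polyhedral aspects of submodularity, convexity and concavity.
arXiv:1506.07329, 2015.

\bibitem{JegelkaBilmes}
S.~Jegelka and J.~Bilmes.
Submodularity beyond submodular energies: Coupling edges in graph cuts.
In \emph{CVPR}, 2011.

\bibitem{MSV}
V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak.
Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions.
In \emph{EC}, 2008.

\bibitem{NW}
G.~L. Nemhauser and L.~A. Wolsey.
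Best algorithms for approximating the maximum of a submodular set function.
\emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{SvitkinaFleischer}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\bibitem{Tsochantaridis2005}
I.~Tsochantaridis, T.~Joachims, T.~Hofmann, and Y.~Altun.
Large margin methods for structured and interdependent output variables.
\emph{Journal of Machine Learning Research}, 6:1453--1484, 2005.

\bibitem{VondrakThesis}
J.~Vondr\'ak.
\emph{Submodularity in Combinatorial Optimization}.
PhD thesis, Charles University, 2007.

\bibitem{VondrakSymmetry}
J.~Vondr\'ak.
Symmetry and approximability of submodular maximization problems.
\emph{SIAM Journal on Computing}, 42(1):265--304, 2013.

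\bibitem{YuBlaschko}
J.~Yu and M.~B. Blaschko.
The Lov\'asz hinge: A novel convex surrogate for submodular losses.
arXiv:1512.07797, 2015.

\end{thebibliography}

\end{document}
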